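# A SHORT PROOF OF THE O'BRIEN–HOLT THEOREM ON MULTI-PARAMETER GENERALIZED CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Brien and Holt applied generalized cross-validation (GCV) to estimators which filter each singular value of a linear system separately. They showed that, apart from degenerate cases, the two mean-square errors and the expected GCV function have a single local extremum, which is a common global minimum. For equal noise variances they also gave a finite algorithm for the constrained minimum of the GCV function itself. We derive both results from two elementary identities. The first treats the unconstrained problem by expanding one square. The second bounds the GCV function below by a function of the same form, whose unconstrained minimizer solves the constrained problem. The proof also covers unequal positive variances.

## 1. Introduction

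This note concerns the recovery of a vector $x$ from the data

$$z = y + u, \qquad y = Ax, \tag{1}$$

where $A$ is an $m\times n$ matrix, $m>n$, and the random error satisfies

$$\langle u\rangle = 0, \qquad \langle uu^*\rangle = \Sigma^2 \ne 0.$$

Angle brackets stand for expectation and $*$ for the adjoint. An estimate $Bz$ of $x$ may be judged by either of the errors

$$X=\|x-Bz\|^2, \qquad Y=\|y-ABz\|^2,$$

but neither can be evaluated without knowing the answer. Generalized cross-validation (Craven and Wahba [2], Golub, Heath and Wahba [3]) replaces them by a function of the data. Up to a positive constant factor, the version used by O'Brien and Holt [5] is

$$Z=\|(1-AB)z\|^2\big/\left[\operatorname{tr}(1-AB)\Sigma^2\right]^2 .$$

Their theorem has two parts, Lemmas 1 and 2 of [5], and we keep that numbering. The first locates all local extrema of $\langle X\rangle$, $\langle Y\rangle$, $\langle Z\rangle$ and $Z$ when the filter factors defining $B$ vary freely. The second states that, for equal variances, a backward scan through the ordered data minimizes $Z$ when the factors are confined to $[0,1]$.

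In statistics these estimators go back to the generalized ridge regression of Hoerl and Kennard [4], who found the parameters minimizing $\langle X\rangle$. Yanagihara [8] obtained the GCV minimizer in closed form in that setting, and Ohishi, Yanagihara and Fujikoshi [6] gave a fast algorithm for a wider family of selection criteria. Thus the formulae below are known for equal variances, and our contribution is their proof. We cite [6] and [8] for their results, and compare arguments step by step only with [5].

The harder part is the constrained problem. The argument in [5] starts from an unknown minimizer, shows that a constraint must be active if the free minimizer is inadmissible, and identifies the constraint by the rearrangement theorem. It then repeats this with one variable fewer, and finally compares two stopping indices. We instead enlarge the small coefficients in the numerator of $Z$, and subtract the same total from its constant term. On the constraint set this can only lower $Z$. The free minimizer of the lowered function is admissible, and the two functions agree there, so one application of Lemma 1 finishes the proof.

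Two familiar devices are used. Dividing the variables by the affine denominator is the substitution of Charnes and Cooper [1], and the square which we then expand is the one in the usual proof of the Cauchy–Schwarz inequality. Pooling small mean squares with the residual mean square occurs in Thompson's work on variance components [7]. No result from these papers is assumed.

## 2. Filtered estimators

Write $A=USV^*$, with $U$ and $V$ unitary, and let $s_1,\dots,s_r$ be the non-zero singular values, placed first on the diagonal of $S$. A filtered estimator is a matrix

$$B=VFS^+U^*, \qquad F=\operatorname{diag}(f_1,\dots,f_r,0,\dots,0),$$

where $S^+$ is the Moore–Penrose inverse of $S$. Our variables will be the real numbers $e_i=1-f_i$. We call $e$ *admissible* if $0\le e_i\le 1$ for $i=1,\dots,r$. Put

$$a_i=|(V^*x)_i|,\quad b_i=|(U^*y)_i|,\quad c_i=|(U^*z)_i|,\quad \sigma_i^2=(U^*\Sigma^2U)_{ii}.$$

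Then $b_i=s_ia_i$ for $i\le r$, $b_i=0$ for $i>r$, and $\langle c_i^2\rangle=b_i^2+\sigma_i^2$.

For $i\le r$, the $i$th component of $U^*(y-ABz)$ is $e_i(U^*y)_i-(1-e_i)(U^*u)_i$, and division by $s_i$ gives that of $V^*(x-Bz)$. Hence, for a fixed filter,

$$\langle X\rangle=\sum_{i=1}^r \frac{q_i(e_i)}{s_i^2}+\sum_{i=r+1}^n a_i^2, \qquad \langle Y\rangle=\sum_{i=1}^r q_i(e_i), \tag{2}$$

where $q_i(e_i)=e_i^2b_i^2+(1-e_i)^2\sigma_i^2$.

Since $U^*(1-AB)U=\operatorname{diag}(e_1,\dots,e_r,1,\dots,1)$, both $Z$ and $\langle Z\rangle$ are instances of

$$W(e)=\frac{N(e)}{D(e)^2},\qquad N(e)=\sum_{i=1}^r w_ie_i^2+\mu,\qquad D(e)=\sum_{i=1}^r\sigma_i^2e_i+\nu. \tag{3}$$

In both instances $\nu=\sum_{i=r+1}^m\sigma_i^2$, and the other parameters are

$$\begin{aligned}
w_i&=c_i^2, & \mu&=\textstyle\sum_{i=r+1}^m c_i^2 &&\text{for } Z,\\
w_i&=b_i^2+\sigma_i^2, & \mu&=\nu &&\text{for } \langle Z\rangle.
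\end{aligned} \tag{4}$$

## 3. Unconstrained extrema and the ideal filter

In this section $e$ ranges over $\mathbb R^r$, except that $W$ is defined only on the open set where $D\neq0$. The conditions $b_i^2+\sigma_i^2>0$ and $w_i>0$ below are implicit in [5], whose formulae divide by these numbers.

**LEMMA 1.** (i) *If $b_i^2+\sigma_i^2>0$ for $i\le r$, then the only local extremum of $\langle X\rangle$, and of $\langle Y\rangle$, is a global minimum at*

$$e_i^\square=\sigma_i^2/(b_i^2+\sigma_i^2),\qquad i=1,\dots,r.$$

(ii) *Let $w_1,\dots,w_r>0$ and $\mu,\nu\ge0$. A point $g$ in the domain of $W$ is a local extremum if and only if, for some real $\kappa$,*

$$g_i=\kappa\sigma_i^2/w_i\quad(i=1,\dots,r),\qquad \kappa\nu=\mu, \tag{5}$$

*and every such point is a global minimizer. In particular, if $\nu>0$ there is exactly one, given by $\kappa=\mu/\nu$. If $\nu=\mu=0$, then $\kappa$ is arbitrary, subject to $D(g)\ne0$. If $\nu=0<\mu$, there is none.*

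PROOF. Part (i) follows from (2) and

$$q_i(e_i)=q_i(e_i^\square)+(b_i^2+\sigma_i^2)(e_i-e_i^\square)^2. \tag{6}$$

For (ii), absorb the constant terms of $N$ and $D$ into the sums by setting $e_0=g_0=1$, $w_0=\mu$ and $\sigma_0^2=\nu$. Condition (5) becomes

$$w_ig_i=\kappa\sigma_i^2,\qquad i=0,1,\dots,r. \tag{7}$$

At a local extremum $g$, the equations $\partial W/\partial e_i=0$ give (7) for $i\ge1$, with $\kappa=N(g)/D(g)$, as in [5]. The equation for $i=0$ follows because $\sum_{i=0}^r g_i(w_ig_i-\kappa\sigma_i^2)=N(g)-\kappa D(g)=0$.

Conversely, (7) gives $\sum_{i=0}^r w_ig_ie_i=\kappa D(e)$ for every $e$. Taking $e=g$ shows that $W(g)=\kappa/D(g)$. Therefore, throughout the domain,

$$\sum_{i=0}^r w_i\left[\frac{e_i}{D(e)}-\frac{g_i}{D(g)}\right]^2=W(e)-\frac{2\kappa}{D(g)}+W(g)=W(e)-W(g), \tag{8}$$

and $g$ is a global minimizer. When $\nu>0$, the point (5) does lie in the domain, since $D(g)\ge\nu$. ∎

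For $\langle Z\rangle$ we have $\mu=\nu$, and $\kappa=1$ in (5) gives $e^\square$. Thus, *if $\nu>0$ and $b_i^2+\sigma_i^2>0$ for $i\le r$, each of $\langle X\rangle$, $\langle Y\rangle$ and $\langle Z\rangle$ has exactly one local extremum, a global minimum at the admissible point $e^\square$.* The corresponding filter is called ideal.

The case $\nu=0<\mu$ is a small correction to the wording of [5], which asserts a line of extrema whenever all the products $\nu\sigma_i^2$ vanish. The function $(e_1^2+1)/e_1^2$ has no extremum. The statistical conclusions are unaffected, since in (4) the condition $\nu=0$ forces $\mu=0$ with probability one.

## 4. Stability and reduction in error

The other properties of the ideal filter noted in [5] follow at once. Suppose that $\sigma_i>0$ for $i\le r$. The non-zero singular values of the ideal estimator are among the numbers

$$\frac{1-e_i^\square}{s_i}=\frac{s_ia_i^2}{s_i^2a_i^2+\sigma_i^2}\le\frac{a_i}{2\sigma_i},$$

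and this bound does not involve $s_i$. Moreover, the unfiltered estimator $A^+$ corresponds to $e=0$, so (2) and (6) give

$$\langle X(0)\rangle-\langle X(e^\square)\rangle=\sum_{i=1}^r\frac{\sigma_i^4}{s_i^2(b_i^2+\sigma_i^2)}.$$

## 5. Constrained minimization of Z

Assume now that $\sigma_1,\dots,\sigma_r$ and $\nu$ are positive. Relabel the first $r$ coordinates so that

$$c_1^2/\sigma_1^2\ge c_2^2/\sigma_2^2\ge\dots\ge c_r^2/\sigma_r^2, \tag{9}$$

and define

$$\alpha_k=\sum_{i=k+1}^m c_i^2,\qquad \beta_k=\sum_{i=k+1}^m\sigma_i^2,\qquad k=0,1,\dots,r.$$

Multiplying all the variances by one positive number does not change the minimizers of $Z$. If the variances are equal we may therefore take $\sigma_i=1$ and $\beta_k=m-k$, and the following is then exactly the algorithm of [5].

*Start.* Set $k=r$.

*Loop.* While $k>0$ and $c_k^2/\sigma_k^2<\alpha_k/\beta_k$, decrease $k$ by one.

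*Exit.* Return $k$ and $t=\alpha_k/\beta_k$.

**LEMMA 2.** *Suppose that $\sigma_1,\dots,\sigma_r,\nu>0$, that (9) holds, and that $c_r>0$ or $\alpha_r>0$. With $k$ and $t$ given by the algorithm, $Z$ has exactly one minimizer over the admissible points, namely*

$$e_i^\#=\begin{cases} t\sigma_i^2/c_i^2, & 1\le i\le k,\\ 1, & k<i\le r.\end{cases}$$

PROOF. If $k<r$, the last pass through the loop had $c_{k+1}^2\beta_{k+1}<\sigma_{k+1}^2\alpha_{k+1}$. Adding $c_{k+1}^2\sigma_{k+1}^2$ to both sides and dividing by $\beta_k$ gives $c_{k+1}^2<t\sigma_{k+1}^2$. By (9) and the stopping rule, the numbers

$$w_i=\max(c_i^2,\,t\sigma_i^2),\qquad i=1,\dots,r,$$

therefore equal $c_i^2$ for $i\le k$ and $t\sigma_i^2$ for $i>k$. They are positive, because $c_r>0$ or $t>0$.

Form $W$ as in (3) with these weights and with $\mu=t\nu$. By Lemma 1, its unique minimizer has coordinates $t\sigma_i^2/w_i$. This point is $e^\#$, and it is admissible since $w_i\ge t\sigma_i^2\ge0$.

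The equation $\alpha_k=t\beta_k$ says that $\alpha_r=\mu+\sum_{i=1}^r(w_i-c_i^2)$. Substituting this in the numerator $\sum_{i=1}^r c_i^2e_i^2+\alpha_r$ of $Z$, we obtain

$$Z(e)=W(e)+\frac1{D(e)^2}\sum_{i=1}^r(w_i-c_i^2)(1-e_i^2). \tag{10}$$

Each term of the sum is non-negative for admissible $e$, and vanishes at $e^\#$. Hence every admissible $e\ne e^\#$ satisfies

$$Z(e)\ge W(e)>W(e^\#)=Z(e^\#). \qquad ∎$$

O'Brien and Holt assume equal variances and $c_r>0$, so their second lemma is included. The one case excluded by our condition on the data is $c_r=\alpha_r=0$. There the minimum of $Z$ is zero, and it is attained at precisely those admissible points with $c_ie_i=0$ for all $i\le r$.

## 6. Conclusion

Identity (10) also shows how the two parts of the theorem are related. When $t>0$, the lower bound $W$ is a constant multiple of the expected GCV function for a model with variances $t\sigma_i^2$ and squared signal coefficients $\max(c_i^2-t\sigma_i^2,0)$, $i\le r$. The filter selected by GCV is thus the ideal filter for this fitted model. The rearrangement step in [5] needs the denominator of $Z$ to be symmetric in the $e_i$. Identity (10) does not, which is why unequal variances require no further argument.
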